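# The Pre-cluster Bound for DBSCAN: A Counterexample and a Short Proof of a Restricted Version

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma and Li state that their DBSCAN algorithm runs in $O(n^{1+\delta}\log n)$ time in fixed dimension, where $n^\delta$ is the number of pre-clusters. We do not prove this theorem at full strength, because it is false. In Euclidean dimension $d\ge4$, their final-clustering step, with any sound box-pruning test, takes $\Omega(n^2)$ time on an input with two pre-clusters. No other algorithm meets the stated bound for a fixed $d\ge 9$, unless Hopcroft's problem is solvable in $o(n^{4/3})$ time. We then give a short proof of a restricted version, for the Euclidean metric and constant $d$ and $minpts$. With a new final-clustering step, the bound holds for all inputs when $d\le2$. For $d\ge3$ it holds when $\epsilon$ has relative distance $\Omega(n^{-\delta/(d-2)})$ from each of $n^\delta-1$ critical lengths. For $d=3$ it also holds for every point set and all but an arbitrarily small constant fraction of the radii in $[\epsilon_0,2\epsilon_0]$, with pre-clusters counted at $\epsilon_0$.**

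***Index Terms*—density-based clustering, DBSCAN, pre-clustering, bichromatic closest pair, conditional lower bound**

## I. Introduction

DBSCAN [2] is the standard formulation of density-based clustering. Its input is a set $P$ of $n$ points, a radius $\epsilon$ and an integer $minpts$. Points with at least $minpts$ points within distance $\epsilon$ are core-points, and clusters arise by chaining core-points that are within $\epsilon$ of each other.

Ma and Li [1] divide the computation into four steps. They identify the core-points, link them to their nearest neighbors to form *pre-clusters*, merge the pre-clusters in a *final-clustering* step, and assign the remaining points. Their main theorem is the following, with $minpts$ regarded as a constant.

**Claim 1** ([1, Theorem 10]). *If pre-clustering produces $n^\delta$ pre-clusters, then Algorithm 3 of [1] solves DBSCAN in $\mathbb R^d$ in $O(d^dn\log n+d^{d+1}n^{1+\delta}\log(nd))$ time. For fixed $d$ this is $O(n^{1+\delta}\log n)$.*

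The aim of this work was a simpler proof of Claim 1. That aim cannot be met at full strength. Four extra coordinates turn any two point sets into two pre-clusters, while adding only a constant to all squared distances between the sets. Having few pre-clusters therefore does not make final-clustering easy. It does limit the number of radii near which final-clustering is hard, and this gives a correct theorem with a short proof. Table I lists the results.

**TABLE I: Overview of the results (Euclidean metric, constant $minpts\ge2$)**

| Setting | Result | Where |
|---|---|---|
| $d\ge4$, two pre-clusters | box-pruning final-clustering takes $\Omega(n^2)$ time | Theorem 1 |
| fixed $d\ge9$, two pre-clusters | every algorithm faces Hopcroft's $n^{4/3}$ barrier | Corollary 1 |
| $d\le2$, all inputs | $O(n\log n)$, known from [4] | Theorem 3 |
| fixed $d\ge3$, $\epsilon$ away from the critical lengths | $O(n^{1+\delta}\log n)$ | Corollary 2 |
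| fixed $d\ge3$, most $\epsilon\in[\epsilon_0,2\epsilon_0]$, $\delta$ taken at $\epsilon_0$ | $O(n^{1+(d-2)\delta}\log n)$ | Corollary 3 |

### A. Contributions

First, we give a counterexample to Claim 1 and locate the gap in its proof. This part needs no complexity assumption.

Second, we reduce the bichromatic closest pair problem in $\mathbb R^{d-4}$ to DBSCAN in $\mathbb R^d$ with exactly two pre-clusters. Under standard hardness conjectures, changing the algorithm cannot save the claim.

Third, we replace the final-clustering step by a six-line procedure that is exact on all inputs. It meets the claimed bound under the restrictions in Table I. Its analysis has three short lemmas and uses no result of [1].

### B. Paper organization

Section II discusses earlier work, and Section III fixes the notation and the cited facts. Section IV constructs the hard instances. Section V proves the restricted theorem and does not depend on Section IV. Section VI concludes.

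## II. Related Works

### A. Exact and approximate DBSCAN

De Berg, Gunawan and Roeloffzen [4] solve planar DBSCAN in $O(n\log n)$ time by computing closest pairs between neighboring cells. Gan and Tao [3] extend this method to higher dimensions. A recent preprint of Cheng, Mo and Ding [5] gives $O(n\operatorname{polylog}n)$ expected time for $d=3$.

Approximate DBSCAN takes near-linear time in every fixed dimension [3], [4], [6]. Its output lies between the exact clusterings at two nearby radii, so it is exact when these agree [3]. Section V is closest to this line of work. The grid comes from [3], [4], and rounding coordinates is a standard tool for approximate closest pairs. We add a stopping test and an analysis in terms of pre-clusters. Our rounding is chosen for its short proof, and [4], [7] have a better dependence on the accuracy when $d$ is large.

### B. Hardness of bichromatic closest pair

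Gan and Tao [3] reduce the decision version of bichromatic closest pair to DBSCAN, without controlling the number of pre-clusters. Williams [8] proves conditional quadratic hardness of bichromatic closest pair in very low dimension. Saha, Xu and Ye [9] extend this to every efficiently constructible superconstant dimension.

Our reduction uses Lenz's configuration of two orthogonal circles [10]. Appending coordinates that shift all red-blue distances equally is an idea of David, Karthik and Laekhanukit [11]. They use it to push points of one color apart, and we use it to string them into a nearest-neighbor path.

## III. Preliminaries

We write $D(x,y)$ for the Euclidean distance, and $D(S,T)$ for the least distance between a point of $S$ and a point of $T$. We assume $2\le minpts\le n$. Unless stated otherwise, the model is the real RAM with floor and square root.

### A. DBSCAN terminologies

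A point $p\in P$ is a *core-point* if at least $minpts$ points of $P$, including $p$, are within distance $\epsilon$ of it. Join two core-points when their distance is at most $\epsilon$. The components of this graph are the *clusters*. A non-core point within $\epsilon$ of a core-point is a *border point* and is attached to the cluster of such a core-point. All other points are *noise*.

### B. Pre-clusters and critical lengths

Let $NN(p)$ be the list of the $minpts$ points of $P$ nearest to $p$, including $p$. Ties are broken in any way that does not depend on $\epsilon$.

**Definition 1** (pre-clusters, as computed in [1, Algorithm 4]). *Join each core-point $p$ to the core-points in $NN(p)$. The components of this graph are the pre-clusters at radius $\epsilon$.*

All these edges have length at most $\epsilon$, so each pre-cluster lies in one cluster. Increasing the radius only adds vertices and edges. Hence for $\epsilon_0\le\epsilon$, each pre-cluster at $\epsilon_0$ lies in one pre-cluster at $\epsilon$.

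**Definition 2** (critical lengths). *Let $\mathcal C_1,\dots,\mathcal C_l$ be the pre-clusters at radius $\epsilon_0$. Fix a minimum spanning tree of the complete graph on them with weights $D(\mathcal C_i,\mathcal C_j)$. Its $l-1$ edge weights are the critical lengths at $\epsilon_0$.*

### C. Problems related to DBSCAN

**Definition 3** (BCP decision). ***Input:*** *nonempty sets $A,B$ of at most $N$ points each, and $r\ge0$.* ***Output:*** *whether $D(A,B)\le r$.*

Hopcroft's problem asks whether any of $N$ points in the plane lies on any of $N$ lines. The best known time is $O(N^{4/3})$ [12], and this is conjectured to be optimal. We use four published facts.

**Fact 1** ([13]). *For fixed $d$ and $minpts$, all lists $NN(p)$ can be computed in $O(n\log n)$ time.*

**Fact 2** ([14]). *A Euclidean minimum spanning tree of $N$ points in the plane can be computed in $O(N\log N)$ time.*

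The shortest red-blue edge of a minimum spanning tree of $A\cup B$ has length $D(A,B)$. So in the plane, $D(A,B)$ is computable within the same time.

**Fact 3** ([15]; see [3]). *An $o(N^{4/3})$-time algorithm for BCP decision in a fixed dimension at least $5$ gives an $o(N^{4/3})$-time algorithm for Hopcroft's problem.*

**Fact 4** ([8, Corollary 2.1]). *Under the Orthogonal Vectors Conjecture, and hence under the Strong Exponential Time Hypothesis, finding a bichromatic closest pair among $N$ points with $O(\log N)$-bit coordinates in dimension $\omega((\log\log N)^2)$ requires $N^{2-o(1)}$ time.*

## IV. The Hard Instances

### A. Lifting onto two circles

For $N\ge2$ and $1\le i\le N$, let
$$h_i=4N^2+i^2,\qquad u_i=\left(\frac{4N^2-i^2}{h_i},\ \frac{4Ni}{h_i}\right).$$
The point $u_i$ lies on the unit circle at angle $\theta_i=2\arctan\frac{i}{2N}\in(0,\pi/2)$.

**Lemma 1.** *For $i\ne j$ we have $\frac{16}{25N^2}\le D(u_i,u_j)^2<1$. For $i<N$ and $j\notin\{i,i+1\}$ we have*
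$$D(u_i,u_j)^2-D(u_i,u_{i+1})^2>\frac1{8N^4}.$$

*Proof.* Expanding $2-2\,u_i\cdot u_j$ gives
$$D(u_i,u_j)^2=\frac{16N^2(i-j)^2}{h_ih_j}.$$
The first assertion follows from $4N^2<h_i\le5N^2$.

The function $\arctan$ is increasing and strictly concave on $(0,\infty)$, so the gaps $\theta_{i+1}-\theta_i$ are positive and strictly decreasing. Thus $u_{i+1}$ is strictly nearer to $u_i$ than $u_j$ is. The difference of the squared distances is then a positive integer multiple of $16N^2/(h_ih_jh_{i+1})$. This number is at least $16/(125N^4)>1/(8N^4)$. ∎

Now let $d\ge4$. Take points $a_1,\dots,a_N,b_1,\dots,b_N\in\mathbb R^{d-4}$, with repetitions allowed, and let $M>0$ bound all their pairwise distances. Put $R=3N^2M$ and define points of $\mathbb R^d$ by
$$x_i=(a_i,\ Ru_i,\ 0,0),\qquad y_i=(b_i,\ 0,0,\ Ru_i).$$
Let $X=\{x_1,\dots,x_N\}$ and $Y=\{y_1,\dots,y_N\}$. Since the $u_i$ are unit vectors,
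$$D(x_i,y_j)^2=D(a_i,b_j)^2+2R^2.\tag{1}$$

**Lemma 2.** *If $minpts\le N$ and $\epsilon\ge1.1R$, then all points of $X\cup Y$ are core-points, and the pre-clusters are exactly $X$ and $Y$.*

*Proof.* By Lemma 1 and $R\ge12M$,
$$D(x_i,x_j)^2<M^2+R^2<(1.1R)^2<2R^2.$$
So all of $X$ is within $\epsilon$ of $x_i$, and by (1) all of $X$ is nearer to $x_i$ than any point of $Y$. Hence $x_i$ is a core-point and $NN(x_i)\subseteq X$.

For $i<N$ and $j\notin\{i,i+1\}$, Lemma 1 gives
$$D(x_i,x_j)^2-D(x_i,x_{i+1})^2>\frac{R^2}{8N^4}-M^2>0.$$
Thus $x_{i+1}\in NN(x_i)$, and $X$ is connected. The same argument applies to $Y$. ∎

### B. A quadratic input for the original algorithm

The final-clustering step of [1] treats each pair of pre-clusters. It builds a tree of boxes on one of them, say $\mathcal C$, and searches it for the nearest neighbor of each point $q$ of the other. It stops early only on finding a pair within distance $\epsilon$.

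**Definition 4.** *A search for $q$ in $\mathcal C$ is box-pruning if the following hold.*

1. *Each point of $\mathcal C$ either has its distance to $q$ computed or lies in a discarded box.*
2. *Each computed distance and each discarded box costs at least one step.*
3. *A box is discarded only if, as a region of $\mathbb R^d$, its distance from $q$ is at least $\min\{\epsilon,D(q,\mathcal C)\}$.*

The search in [1, Algorithm 5] has this form. It discards a box when a lower bound $Dmin$ on the distance to that box exceeds an upper bound $LoBound$ on $D(q,\mathcal C)$, and it scans the points that remain. We read $Dmin$ as a true lower bound on the distance between boxes, as [1] asserts and as its correctness argument requires. The formula through box vertices given there does not always have this property.

**Theorem 1.** *For all $d\ge4$ and $N\ge minpts$, there is an input of $n=2N$ points in $\mathbb R^d$ with two pre-clusters on which final-clustering by box-pruning searches takes at least $n^2/4$ steps.*

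*Proof.* Let all $a_i$ and $b_i$ be the origin, let $M=1$, and let $\epsilon^2=2R^2-1$. By Lemma 2 the pre-clusters are $X$ and $Y$. By symmetry, assume that the tree is built on $X$. By (1) no pair in $X\times Y$ is within $\epsilon$, so all $N$ searches are performed.

Let $q\in Y$, and let $z$ be the midpoint of two distinct points $x_i,x_j$. By Lemma 1,
$$D(z,q)^2=2R^2-\frac{R^2}{4}D(u_i,u_j)^2\le2R^2-\frac{36N^2}{25}<\epsilon^2.$$
A box containing $x_i$ and $x_j$ contains $z$, so it cannot be discarded. Each step therefore accounts for at most one point of $X$, and each search takes at least $N$ steps. ∎

Claim 1 promises $O(n\log n)$ time on this input, so it is false. The inequalities that matter are strict. A small perturbation therefore gives a counterexample without equal distances, as assumed in [1].

The gap lies in [1, Lemma 13], which bounds the number of surviving boxes by $O(d^d)$. Step 5 of its proof bounds their distance from the query's box by the diameter of that box. This is justified only while the box holds a second point. Once $q$ is alone in its box, $LoBound$ is at least $D(q,\mathcal C)$, which can be far larger.

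### C. Hardness for arbitrary algorithms

**Theorem 2.** *Let $d\ge5$ and $N\ge minpts$. BCP decision in $\mathbb R^{d-4}$ reduces in $O(dN)$ time to one DBSCAN instance in $\mathbb R^d$ with $2N$ points and exactly two pre-clusters.*

*Proof.* Repeat points so that $A$ and $B$ each have $N$ entries. Let $M$ be one plus the sum of the side lengths of their common bounding box. Construct $X\cup Y$ and put $\epsilon^2=2R^2+r^2$. By Lemma 2, all points are core-points and the pre-clusters are $X$ and $Y$. By (1), they form one cluster exactly when $D(A,B)\le r$. ∎

**Corollary 1.** *Fix any $minpts\ge2$.*

1. *If, for some fixed $d\ge9$, DBSCAN on inputs with two pre-clusters is solvable in $o(n^{4/3})$ time, then so is Hopcroft's problem.*
2. *Under the Orthogonal Vectors Conjecture, no word-RAM algorithm achieves the bound of Claim 1, with its stated dependence on $d$, on rational inputs with $O(\log n)$-bit coordinates.*

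*Proof.* Part 1 follows from Theorem 2 and Fact 3.

For Part 2, take $A$ and $B$ with $O(\log N)$-bit integer coordinates in dimension $d-4=\lceil(\log\log N)^3\rceil$. The lifted coordinates are rationals with $O(\log N)$ bits. Squared distances between $A$ and $B$ are integers, so we may take $r^2$ to be an integer. We may then use any rational $\epsilon$ with
$$2R^2+r^2\le\epsilon^2<2R^2+r^2+1,$$
and binary search finds one with $O(\log N)$ bits.

Since $d^{d+1}=N^{o(1)}$ and $n^\delta=2$, the claimed bound solves BCP decision in $N^{1+o(1)}$ time. Binary search on $r^2$, followed by repeated halving of $A$ and $B$, finds a closest pair with $O(\log N)$ such decisions. This contradicts Fact 4. ∎

## V. The New Theoretical Approach

In this section $d\ge2$ and $minpts$ are constants. Inputs on a line are treated as planar. Algorithm 1 keeps the four steps of [1] and changes only the third.

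```
Algorithm 1: The new algorithm
1 Identify core-points from the lists NN(p);
2 Pre-clustering: build the pre-clusters in a union-find set;
3 Final-clustering: run Algorithm 2;
4 Assign border and noise points from the lists NN(p);
```

### A. The steps based on nearest neighbors

A point $p$ is a core-point exactly when all of $NN(p)$ is within $\epsilon$ of it. The graph of Definition 1 has $O(n)$ edges. A non-core point has fewer than $minpts$ points within $\epsilon$, so all of them appear in its list. By Fact 1, Steps 1, 2 and 4 take $O(n\log n)$ time.

### B. Final-clustering using planar slices

Take a grid of half-open cubes of side $s=\epsilon/(2d)$. A *cell* is the nonempty set of core-points in one cube, so it has diameter at most $\epsilon/2$. Two distinct cells are *neighbors* if their grid indices differ by at most $2d$ in every coordinate.

Two core-points within distance $\epsilon$ lie in the same cell or in neighboring cells. Each cell has $O(1)$ neighbors, and sorting finds all cells and neighboring pairs in $O(n\log n)$ time.

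**Lemma 3.** *Given cells $S,T$ and an integer $k\ge1$, one can compute numbers $lo\le D(S,T)\le hi$ with $hi-lo\le\epsilon/k$ in $O(k^{d-2}(|S|+|T|)\log n)$ time. Moreover, $lo=hi$ if $d=2$ or $\min\{|S|,|T|\}\le k$.*

*Proof.* If $d\ge3$ and $\min\{|S|,|T|\}\le k$, compute $D(S,T)$ by brute force.

Otherwise, round the last $d-2$ coordinates of every point down to multiples of $s/k$. This changes each distance by at most $e=(d-2)s/k\le\epsilon/(2k)$. It also splits each cell into at most $k^{d-2}$ *slices*, on each of which the last $d-2$ coordinates are constant.

The squared distance between two slices is the squared distance between their planar projections plus the squared offset of their planes. Compute it by Fact 2 for each slice of $S$ and each slice of $T$. These planar problems have total size at most $k^{d-2}(|S|+|T|)$. If $w$ is the least distance between slices, return $lo=w-e$ and $hi=w+e$. For $d=2$ we have $e=0$. ∎

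```
Algorithm 2: Final-clustering
Input: the union-find set holding the pre-clusters.
1 Unite the points of each cell;
2 for k = minpts, 2·minpts, 4·minpts, ... do
3     foreach neighboring pair (S,T) do
4         Compute lo(S,T) and hi(S,T) by Lemma 3;
5         if hi(S,T) ≤ ε then unite S and T;
6     if every neighboring pair with lo(S,T) ≤ ε is in one set then return;
```

**Lemma 4.** *On every input, Algorithm 2 stops and returns the clusters.*

*Proof.* Each union joins core-points of the same cluster. When the test in Line 6 succeeds, any two core-points within distance $\epsilon$ are in one set. Indeed, they share a cell, or they lie in a neighboring pair with $lo\le D(S,T)\le\epsilon$. The sets are then exactly the clusters. The test succeeds at the latest when $k\ge n$, since then $lo=hi$ for every pair. ∎

**Lemma 5.** *Let $\epsilon/2\le\epsilon_0\le\epsilon$ and $0<\rho\le1$. If no critical length at $\epsilon_0$ lies in $[(1-\rho)\epsilon,(1+\rho)\epsilon]$, then Algorithm 2 stops no later than the first round with $k\ge1/\rho$.*

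*Proof.* In that round $hi-lo\le\rho\epsilon$ for every pair. Let $(S,T)$ be a neighboring pair with $lo\le\epsilon$. We show that $S$ and $T$ are in one set when Line 6 is reached.

If $lo=hi$, then Line 5 has united them. Otherwise both cells have more than $minpts$ points and diameter at most $\epsilon_0$, so all their points are core-points at radius $\epsilon_0$. Choose $p\in S$ and $q\in T$ with
$$D(p,q)=D(S,T)\le hi\le(1+\rho)\epsilon.$$
Let $\mathcal C\ni p$ and $\mathcal C'\ni q$ be their pre-clusters at $\epsilon_0$. Every pre-cluster at $\epsilon_0$ is in one set from the start. It is therefore enough to show that each edge on the tree path from $\mathcal C$ to $\mathcal C'$ joins pre-clusters that are now in one set.

Let $w$ be the weight of such an edge. Minimality of the tree gives $w\le D(\mathcal C,\mathcal C')\le(1+\rho)\epsilon$, and the hypothesis then gives $w<(1-\rho)\epsilon$. The two core-points realizing $w$ either share a cell or lie in a neighboring pair with $hi\le w+\rho\epsilon<\epsilon$. They have been united in Line 1 or Line 5. ∎

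### C. Recovering the instance-specific bound

**Theorem 3.** *For constant $d$ and $minpts$, Algorithm 1 solves Euclidean DBSCAN exactly on every input. For $d\le2$ it takes $O(n\log n)$ time. For $d\ge3$ it takes*
$$O(\rho^{-(d-2)}\,n\log n)$$
*time whenever $0<\rho\le1$ and, for some $\epsilon_0\in[\epsilon/2,\epsilon]$, no critical length at $\epsilon_0$ lies in $[(1-\rho)\epsilon,(1+\rho)\epsilon]$. The algorithm is given neither $\rho$ nor $\epsilon_0$.*

*Proof.* Correctness follows from Section V-A and Lemma 4. Each cell is in $O(1)$ neighboring pairs, so by Lemma 3 the round with parameter $k$ costs $O(k^{d-2}n\log n)$. This includes its $O(n)$ union-find operations.

For $d=2$ we have $lo=hi$ throughout, and the first round is the last. For $d\ge3$ the costs form a geometric series, and by Lemma 5 the last round has $k\le\max\{minpts,2/\rho\}$. ∎

Taking $\epsilon_0=\epsilon$ gives the fixed-dimension bound of Claim 1, with the same $\delta$, under one added hypothesis.

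**Corollary 2.** *Fix $d\ge3$ and $c\in(0,1]$, and suppose there are $n^\delta$ pre-clusters at $\epsilon$. If every critical length $w$ at $\epsilon$ satisfies $|w-\epsilon|>c\,n^{-\delta/(d-2)}\epsilon$, then Algorithm 1 takes $O(n^{1+\delta}\log n)$ time.*

Since there are fewer critical lengths than pre-clusters, most radii are far from all of them. The next bound therefore needs no separation hypothesis on the point set.

**Corollary 3.** *Fix $d\ge3$ and let $0<\eta<1$. Suppose $P$ has at most $n^\delta$ pre-clusters at $\epsilon_0$, where $\delta\ge0$. For all $\epsilon\in[\epsilon_0,2\epsilon_0]$ outside a set of measure at most $\eta\epsilon_0$, Algorithm 1 takes*
$$O(\eta^{-(d-2)}\,n^{1+(d-2)\delta}\log n)$$
*time. For $d=3$ and constant $\eta$, this is $O(n^{1+\delta}\log n)$.*

*Proof.* Put $\rho=\eta/(4n^\delta)$. A critical length $w$ violates the hypothesis of Theorem 3 only if $|w-\epsilon|\le\rho\epsilon\le2\rho\epsilon_0$. Each critical length thus excludes radii of measure at most $4\rho\epsilon_0$, and together they exclude at most $\eta\epsilon_0$. ∎

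*Remark.* The preprint [5, Theorem 1] computes a Euclidean minimum spanning tree in $\mathbb R^3$ in $O(n\log^{25}n)$ expected time. Using it in place of Fact 2, we may leave three coordinates unrounded in Lemma 3. For $d\ge4$, the same proofs then give expected time $O(\rho^{-(d-3)}n\log^{25}n)$ in Theorem 3. For $d=4$, the bound in Corollary 3 becomes $O(\eta^{-1}n^{1+\delta}\log^{25}n)$ in expectation.

## VI. Conclusion

The bound $O(n^{1+\delta}\log n)$ is false for the algorithm of [1]. For fixed $d\ge9$, any algorithm meeting it would break the $n^{4/3}$ barrier for Hopcroft's problem. The bound does hold, with a short proof, in the plane and for radii separated from the critical lengths. In three dimensions it also holds for most radii. We have not determined whether some other algorithm meets it on all inputs for $3\le d\le8$, although [5] comes within a polylogarithmic factor in expectation for $d=3$.
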